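\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Scheduling with Predictions and Gradual Evidence,\\ without a Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier can suggest which cases in a queue are urgent, and more evidence appears while a case is being examined. Threshold and index policies use this information well when the error rates of the classifier and the law of the evidence are known. We ask what can be achieved when no such law exists. An adversary chooses the arrivals, the predictions, the evidence, the bounded processing times and the weights, and a weight may stay hidden until its job completes.

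We give an online policy for parallel machines, without speed augmentation, that competes at every instant with every offline schedule whose decisions about where to interrupt jobs have a short description. For description length $\kappa$ and backlog at most $Q$, its excess unfinished weight is $\widetilde O(\sqrt{\kappa Q}+Q^{2/3})$, with only logarithmic dependence on the number of jobs. This is optimal up to logarithms whenever $\kappa\geq Q^{1/3}$. If jobs do follow an unknown finite Markov model whose parameters drift by a total of $B\geq1$, the policy is within $\widetilde O(B^{1/3}Q^{2/3})$ of the best policy that knows the model and all future arrivals. This rate is also optimal up to logarithms.
\end{abstract}

\section{Introduction}

A radiologist faces a list of unread studies, some of which software has flagged as urgent. The flags are sometimes wrong. Partway through a study, the radiologist may find that it looks routine and put it aside. The worklist therefore poses two linked decisions: which case to open, and how far to take it.

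Cho, Henderson and Shmoys \cite{cho} modeled these decisions with unit jobs whose weights are revealed after an $\alpha$ fraction of their processing. They found an optimal threshold policy for one machine, two independent job types, known error rates and simultaneous arrivals. They left open guarantees that combine arrivals with imperfect predictions. They also asked about more urgency classes, several preemption points with growing confidence, error rates learned from data, and parallel machines, and they noted that even the fraction of urgent cases is volatile.

Each added feature makes a probabilistic model harder to supply, and learning one inside the queue is difficult. A case that is wrongly placed at the bottom of the list stays unread, so the error goes unnoticed. A case that is opened only to check the classifier takes time from other cases, and a fully loaded system never recovers that time. Moreover, the value of opening a case depends on where it will be interrupted, which depends in turn on arrivals that have not yet occurred. Our question is, \textit{can a scheduler use predictions and partial evidence nearly as well as they could have been used in hindsight, without assuming that they mean anything?}

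We show that it can. In our model a job is a sequence of stages, each preceded by a signal, and the whole input is adversarial. Let $W(t)$ be the weight of our unfinished jobs at time $t$. Let $W^*(t)$ and $V^*(t)$ be the unfinished weight and the backlog of any other schedule. For a chosen $\eps>0$, our policy guarantees with high probability that
\begin{equation}\label{eq:intro}
W(t)\ \leq\ W^*(t)+\eps V^*(t)+\widetilde O\left(\frac{\kappa}{\eps}+\frac1{\eps^2}\right)\qquad\text{for all }t,
\end{equation}
where $\kappa$ is the description length of a rule that identifies, from the signals, where the other schedule has left each job (Theorem \ref{thm:main}). Throughout, $\widetilde O$ hides logarithms and polynomial factors in the number of machines and the maximum job length. Taking $\eps=\max(\sqrt{\kappa/Q},Q^{-1/3})$ gives the first bound in the abstract. We complement \eqref{eq:intro} with three results.

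\begin{itemize}
\item Given $N$ predictors with $d$ labels each, the policy nearly matches the weighted flow time of the best \emph{offline} schedule that keeps equally labeled work in order of arrival, under the best predictor. The loss per job depends on $N$ only through $\ln N$. In the model of \cite{cho}, this gives consistency and robustness factors that both tend to $1$, up to an additive term per job (Corollary \ref{cor:pool}).
\item If jobs follow a Markov model with boundedly many signals and total drift $B$, the additive term is $\widetilde O((1+B)/\eps^2)$ against \emph{every} policy that knows the model and the future arrivals (Theorem \ref{thm:drift}).
\item Additive terms $\Omega(\kappa/\eps)$ and $\Omega(B/\eps^2)$ are necessary, already with the two-type jobs of \cite{cho} (Theorem \ref{thm:lower}). We do not know whether the term $1/\eps^2$ in \eqref{eq:intro} is necessary when $\kappa\ll1/\eps$.
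\end{itemize}

The policy keeps an interval of plausible priorities for every stage, including stages that it has not yet seen. It narrows an interval only when congestion requires a decision, and it checks that decision with probability inversely proportional to the width. A coupling keeps the intervals of consecutive stages from crossing. We can therefore learn about each stage separately, and never need to estimate the value of continuing a job.

\paragraph{Related Work}
The closest work is \cite{cho} and its refinement by Shen, Vitercik and Wikum \cite{shen}, who treat a batch of independent jobs with a calibrated predictor. Queues with imperfect class information are studied under stochastic assumptions by Argon and Ziya \cite{argon} and by Lee, Namkoong and Zeng \cite{lnz}. Gocmen et al.\ \cite{gocmen} let holding costs follow a known Markov chain. Lee and Vojnovic \cite{leev} and Lykouris and Weng \cite{lw} learn unknown stochastic costs. For jobs that reveal information according to a known law, the Gittins policy is optimal on one machine under Poisson arrivals \cite{scully}. Our use of a price for work, summed over thresholds, follows that theory \cite{weber,scully}.

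Online algorithms for flow time have been analyzed with predicted sizes \cite{azar} and with gradually revealed jobs \cite{gradual}. For unbounded sizes and weights, no constant competitive ratio is possible even when both are known \cite{bansal,lindermayr}. Portfolios of predictors have been used for completion time \cite{dinitz,elias}. The general combining method of Blum and Burch \cite{burch} relies on a bounded cost of moving between the states of two algorithms, which a loaded queue does not offer.

We borrow several tools from online learning. Observing a label only after accepting an item is apple tasting \cite{apple}. We use importance weighting \cite{auer}, the linear multiplicative update of \cite{prod}, balance equations in the style of \cite{blum}, and exploration inversely proportional to a gap \cite{abe,foster}. Serving all prices with one set of priorities is in the spirit of omniprediction \cite{omni,okk}. Our lower bound adapts the block construction of Besbes, Gur and Zeevi \cite{besbes}.

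Section \ref{sec:model} defines the model and Section \ref{sec:rule} the policy. Section \ref{sec:analysis} proves the main upper and lower bounds. Section \ref{sec:ext} treats drifting models and implementation, and Section \ref{sec:disc} lists open questions.

\section{Problem Formulation}\label{sec:model}

\paragraph{Problem Data}
There are $m$ identical machines and at most $n$ jobs, indexed in order of their release dates $r_j\geq 0$. Job $j$ has a weight $w_j\in[0,1]$ and consists of a sequence of \emph{stages}, to be processed in order. Stage $i$ has a length $p_i\geq1$ and a \emph{signal} $x_i$ from an arbitrary set. The total length $P_j$ of job $j$ is at most $P$. The policy knows $n$ and $P$. We write $j(i)$ for the job containing stage $i$, and $p(S)$ for the total length of a set $S$ of stages.

\paragraph{Model}
The first signal of a job appears at its release and contains any predictions. Each later signal appears when the preceding stage ends. The length of a stage is learned when it ends, and the weight of a job is learned when the job completes. The number of stages is not announced. Signals may disclose any of this earlier. Our policy preempts only between stages.

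An adversary fixes all the data of a job at its release. It may choose these data and the release date after observing the execution so far, but it cannot see the policy's future random choices.

The jobs of \cite{cho} have two stages. The first signal is the predicted type and the second is the true type. After rescaling time, $P=1/\min(\alpha,1-\alpha)$.

\paragraph{Objective}
Let $W(t)$ be the total weight of the jobs released and unfinished at time $t$. Its integral is the weighted flow time $\sum_jw_jF_j$, where $F_j=C_j-r_j$ and $C_j$ is the completion time. Starred quantities refer to a comparison schedule for the same input, which may be chosen offline and may preempt anywhere. Let $A$ and $U$ be the sets of unfinished stages of released jobs at time $t$ under our policy and the comparison schedule, respectively. The \emph{backlog} of the latter is $V^*(t)=p(U)$.

Some restriction on the comparison is necessary, since it could otherwise pick out the heavy jobs among jobs that look identical.

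\begin{definition}
A \emph{stopping rule} $\sigma$ decides whether to \emph{hold} a stage, as a function of the job index and that job's signals up to and including this stage. If it holds a stage, it holds all later stages of the job. Fix a probability distribution $\nu$ on a countable family of rules, and let $\kappa(\sigma)=\ln(1/\nu(\sigma))$. The \emph{description length} $\kappa^*(t)$ of the comparison schedule is the least $\kappa(\sigma)$ among rules whose held stages in released jobs are exactly $U$, or infinity if there is none.
\end{definition}

The distribution $\nu$ is a design choice and is not an assumption about the input. A different rule may describe the schedule at each time.

\paragraph{Scheduling Formulation}
Set $\bar w_i=w_{j(i)}$ if $i$ is the last stage of its job, and $\bar w_i=0$ otherwise. Then $W(t)=\sum_{i\in A}\bar w_i$. If work has price $y$ per unit, the gain from leaving stage $i$ undone is
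\[
u_i(y)=yp_i-\bar w_i .
\]
For $y\in[0,1]$ we have $|u_i(y)|\leq p_i$. We will show that the stages we leave undone have nearly as much gain as those held by any rule, at prices generated by the queue itself.

\paragraph{Example}
Release three groups of single-stage unit jobs on one machine. Group $X$ has $Q$ jobs of weight $0$, group $Y$ has $Q$ jobs of weight $1$, and group $Z$ has $2Q$ jobs of weight $0.4$.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
&order&$W(2Q)$&$W(3Q)$\\\hline
first predictor&$Z,Y,X$&$Q$&$0$\\
second predictor&$Y,X,Z$&$0.8Q$&$0.4Q$\\\hline
\end{tabular}
\end{center}
Following a randomly chosen predictor loses $\Omega(Q)$ in expectation at one of the two times. A policy that has followed the second predictor until time $2Q$ cannot catch the first, because it has already processed $X$. A subsequent stream of one heavy job per unit time preserves either loss for as long as the stream lasts. A good policy must construct its own order.

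\section{The Bracketing Rule: A Model-Free Policy}\label{sec:rule}

Fix $\eps\in(0,1]$. Let $K\geq4$ be the smallest power of two with $132\log_2K\leq\eps K$, so that $K=O(\eps^{-1}\log(2/\eps))$. Put $D=2\log_2K-2$ and
\[
(g_0,g_1,\dots,g_D)=\left(1,\tfrac34,\tfrac12,\tfrac38,\tfrac14,\dots,\tfrac3K,\tfrac2K\right),\qquad
\pi_\ell=\frac{2}{Kg_\ell},\qquad \eta=\frac1{24KP}.
\]
The differences $z_\ell=g_\ell-g_{\ell+1}$ are $\frac14,\frac14,\frac18,\frac18,\dots,\frac1K,\frac1K$. Note that
\begin{equation}\label{eq:basic}
z_\ell\leq g_\ell/3,\qquad \sum_{k\leq\ell}\pi_k\leq4\pi_\ell,\qquad\pi_D=1.
\end{equation}

Every job has a \emph{level}, initially $1$. Every stage has a \emph{bracket}, initially $(0,1)$. A stage with bracket $(a,b)$ of width $g_\ell$ can move \emph{up} to $(a+z_\ell,b)$ or \emph{down} to $(a,b-z_\ell)$. We first describe the policy as if all stages were visible. Lemma \ref{lem:online} shows that it can be run online.

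A free machine selects a waiting job of highest level, say $b$, and conducts a \emph{sweep} consisting of rounds $\ell=0,1,\dots$. In round $\ell$, an unprocessed stage of the job is \emph{exposed} if its bracket has upper end $b$, and \emph{tested} if its bracket is exactly $(b-g_\ell,b)$. With probability $\pi_\ell$ the machine runs all exposed stages and the sweep ends. Otherwise the tested stages move. Only running a stage takes time, and a run may be empty.

\begin{algorithm}
\caption{The Bracketing Rule}
\begin{algorithmic}[1]
\While{a machine is free and a job is waiting}
\State select the waiting job $j$ of highest level, breaking ties by smallest index
\State let $b$ be its level, and lower its level to $b-1/K$
\For{$\ell=0,\dots,D$}
\If{an independent coin with bias $\pi_\ell$ lands heads}
\State run the exposed stages of $j$, in order
\State if $\ell<D$, update this machine's distribution by \eqref{eq:update}
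\State \textbf{break}
\Else
\State draw one uniform $\xi\in[0,1)$
\State move each tested stage $i$ up if $\xi<q_i$, and down otherwise
\EndIf
\EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

It remains to define $q_i$ and the update. For a price $y$, let
\[
\Gamma_k=\prod_{\ell\leq k}(1-\pi_\ell),\qquad
\rho_y(a,k)=1-\prod_{k\leq k'\leq D:\ a+g_{k'}>y}\Gamma_{k'}.
\]
Consider a stage with bracket $(a,a+g_k)$ before the sweep at its upper end. If all its future moves were down, $\rho_y(a,k)$ would be the probability that it is run at a level above $y$. For a stage tested in round $\ell<D$ at level $b>y$, with $a=b-g_\ell$, the corresponding probabilities after its two possible moves are
\[
h^\downarrow=\rho_y(a,\ell+1),\qquad
h^\uparrow=\pi_{\ell+1}+(1-\pi_{\ell+1})\rho_y(a+z_\ell,\ell+2).
\]

\begin{lemma}\label{lem:h}
We have $(y-a)^+\rho_y(a,k)\leq32/K$. In a test at level $b>y$, we also have $h^\downarrow\leq h^\uparrow\leq\rho_y(a+z_\ell,\ell+1)$.
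\end{lemma}
\begin{proof}
For $y>a$, two applications of \eqref{eq:basic} give
\[
\rho_y(a,k)\leq\sum_{k':\,g_{k'}>y-a}4\pi_{k'}\leq\frac{32}{K(y-a)}.
\]
The upper bound on $h^\uparrow$ follows from $\Gamma_{\ell+1}\leq1-\pi_{\ell+1}$. For the lower bound, let $I=\{k\geq\ell+1:a+g_k>y\}$. If $D\in I$, then $h^\uparrow=1$. Otherwise every $k\in I$ satisfies $a+z_\ell+g_{k+1}\geq a+g_k>y$, and so
$1-h^\uparrow\leq\prod_{k\in I}\Gamma_{k+1}\leq\prod_{k\in I}\Gamma_k=1-h^\downarrow$.
\end{proof}

For the current round, define the nonnegative coefficients
\[
c^+(y)=h^\uparrow-h^\downarrow,\qquad c^-(y)=\one\{y\geq b-z_\ell\}\qquad\text{for }y<b,
\]
and set both to zero for $y\geq b$.

A \emph{staircase} is a nondecreasing sequence $\varphi\in\{0,1/K,\dots,1\}^n$ of prices, one for each job. There are at most $(n+1)^K$ staircases. A \emph{hypothesis} $H=(\sigma,\varphi)$ consists of a stopping rule and a staircase. Let $\bar\nu$ be the product of $\nu$ and the uniform distribution on staircases. Each machine keeps its own distribution $\lambda$ on hypotheses, initially $\bar\nu$. For a tested stage $i$ of job $j$, it computes
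\[
\Lambda_i^+=\sum_{H:\ \sigma\text{ holds }i}\lambda_Hc^+(\varphi_j),\qquad
\Lambda_i^-=\sum_{H:\ \sigma\text{ does not hold }i}\lambda_Hc^-(\varphi_j),\qquad
q_i=\frac{\Lambda_i^-}{\Lambda_i^-+\Lambda_i^+},
\]
with $q_i=1$ whenever $\Lambda_i^+=0$. Put
\[
s_i(H)=\begin{cases}q_i\,c^+(\varphi_j)&\text{if $\sigma$ holds $i$,}\\-(1-q_i)\,c^-(\varphi_j)&\text{otherwise.}\end{cases}
\]
A run in round $\ell<D$ reveals $p_i$ and $\bar w_i$ for all tested stages. The machine then sets
\begin{equation}\label{eq:update}
\lambda_H\leftarrow\lambda_H(1+Y_H),\qquad
Y_H=\eta\,\frac{1-\pi_\ell}{\pi_\ell}\sum_{i\text{ tested}}s_i(H)\,u_i(b-g_\ell/2).
\end{equation}
We have $|Y_H|\leq\eta P/\pi_\ell\leq1/48$. Also $\sum_H\lambda_Hs_i(H)=q_i\Lambda_i^+-(1-q_i)\Lambda_i^-=0$. Hence $\lambda$ remains a probability distribution.

\begin{lemma}\label{lem:online}
Along the unprocessed stages of a job, both ends of the brackets are nonincreasing. Between sweeps, all upper ends are at most the job's level. The bracketing rule can be implemented online.
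\end{lemma}
\begin{proof}
Upper ends are multiples of $1/K$ and never increase. A sweep at level $b$ ends by running every stage whose upper end is still $b$. This proves the second claim by induction. Observe also that in round $\ell$, every exposed stage has width at most $g_\ell$.

For the first claim, let stage $i$ precede stage $i'$, and consider a round $\ell$ at level $b$ in which at least one of them moves.
\begin{enumerate}
\item[(i)] \emph{Both are tested.} A rule that holds $i$ also holds $i'$. Thus $\Lambda_i^+\leq\Lambda_{i'}^+$ and $\Lambda_i^-\geq\Lambda_{i'}^-$, so $q_i\geq q_{i'}$. Since they share $\xi$, if $i'$ moves up then so does $i$.
\item[(ii)] \emph{Only $i'$ is tested.} Then $i$ is exposed and has width at most $g_{\ell+1}$. The order survives either move of $i'$.
\item[(iii)] \emph{Only $i$ is tested.} The bracket $(a',b')$ of $i'$ has $a'\leq b-g_\ell$. Hence $b'<b$, as $i'$ would otherwise be tested. We must show that $b'\leq b-z_\ell$. If not, its width exceeds $g_{\ell+1}$ and is therefore at least $g_\ell$. All brackets of width at least $g_\ell$ have endpoints divisible by $z_\ell$. So $b$ and $b'$ are distinct multiples of $z_\ell$, a contradiction.
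\end{enumerate}
The exposed stages thus form a prefix of the remaining job. To run the policy online, store the values of $\lambda$ and $\xi$ from each round. When the signal of a stage appears, replay the earlier rounds of its job to obtain its bracket. This uses only signals already seen. A run continues until the job completes or the next stage is found not to be exposed.
\end{proof}

Every upper end is at least $2/K$, so each job completes by the end of its sweep at that level. No machine idles while a job waits.

\section{Analysis of the Bracketing Rule}\label{sec:analysis}

\subsection{Performance Analysis}

For $\delta\in(0,1]$, define
\[
R(\kappa)=25KP\Big((m+1)\big(\kappa+K\ln(n+1)\big)+\ln(1/\delta)\Big).
\]

\begin{theorem}\label{thm:main}
Against every adversary, with probability at least $1-\delta$, the bracketing rule satisfies
\[
W(t)\leq W^*(t)+\eps V^*(t)+R(\kappa^*(t))
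\]
simultaneously for all times $t$ and all comparison schedules.
\end{theorem}

We first bound the loss against every hypothesis. We then show that the execution supplies a staircase for which this loss controls $W(t)-W^*(t)$.

Fix $H=(\sigma,\varphi)$, and let $S$ be the set of stages of released jobs that $\sigma$ holds. We give each stage $i$ an \emph{account} $X_i$. Write $y=\varphi_{j(i)}$, and call $i$ \emph{parked} if its upper end is at most $y$. Brackets do not change after a stage is run, and we count a stage as run from the moment its coin lands heads. Let $h_i$ be the probability that $i$ is run at a level above $y$, given the current state, if all its future moves are down. Thus $h_i=0$ for a parked stage, and $h_i=1$ for a stage already run at a level above $y$. Set
\[
X_i=\begin{cases}u_i(y)\,h_i&\text{if }i\in S,\\-u_i(y)\,\one\{i\text{ is parked}\}&\text{if }i\notin S.\end{cases}
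\]

\begin{lemma}\label{lem:learn}
With probability at least $1-\delta$, for all hypotheses $H$ and at all times,
\[
\sum_iX_i\leq\frac\eps2\,p(S)+\frac1\eta\left((m+1)\ln\frac1{\bar\nu_H}+\ln\frac1\delta\right).
\]
\end{lemma}
\begin{proof}
Fix $H$. At release, a stage $i\in S$ has $X_i\leq yp_i\,\rho_y(0,0)\leq32p_i/K$ by Lemma \ref{lem:h}. A stage $i\notin S$ is parked at release only if $y=1$, so it has $X_i\leq0$.

Order the rounds of all machines chronologically. We condition on earlier rounds and on all data, seen or unseen, of the jobs released so far. In the analysis we apply \eqref{eq:update} when the coin is tossed. This changes nothing, because the machine makes no further selection until its run ends.

Consider round $\ell$ of job $j$ at level $b$, and put $y=\varphi_j$. If $b\leq y$ or $\ell=D$, neither the accounts nor $\lambda_H$ change. Otherwise abbreviate $g=g_\ell$, $z=z_\ell$, $\pi=\pi_\ell$, $a=b-g$, $c=b-g/2$ and $s_i=s_i(H)$. Let $\Delta_i$ be the change in $X_i$, so that $|\Delta_i|\leq p_i$. Only three kinds of accounts can change.
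\begin{itemize}
\item For a tested $i\in S$, the old value of $h_i$ is $\pi+(1-\pi)h^\downarrow$. The new value is $1$, $h^\uparrow$ or $h^\downarrow$, with probabilities $\pi$, $(1-\pi)q_i$ and $(1-\pi)(1-q_i)$. Hence $\E\Delta_i=(1-\pi)s_iu_i(y)$.
\item A tested $i\notin S$ becomes parked with probability $(1-\pi)|s_i|$. Again $\E\Delta_i=(1-\pi)s_iu_i(y)$, and $\E\Delta_i^2\leq(1-\pi)|s_i|p_i^2$.
\item For an exposed but untested $i\in S$, the definition of $h_i$ gives $\E\Delta_i=0$ and $\E\Delta_i^2\leq\pi p_i^2$.
\end{itemize}
Let $\Delta=\sum_i\Delta_i$. Let $Y=Y_H$ if the coin lands heads and $Y=0$ otherwise, and put $Z=\eta\Delta-\ln(1+Y)$. In our range of values, $e^Z\leq1+Z+Z^2$, $-\ln(1+Y)\leq-Y+Y^2$ and $2\ln^2(1+Y)\leq3Y^2$. Therefore
\[
\ln\E e^Z\leq\eta\,\E\Delta-\E Y+4\E Y^2+2\eta^2\E\Delta^2.
\]
Since $|s_i|\leq1$ and the job has length at most $P$,
\[
\E Y=\eta(1-\pi)\sum_{i\text{ tested}}s_iu_i(c),\qquad
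4\E Y^2\leq\frac{\eta g}{12}(1-\pi)\sum_{i\text{ tested}}|s_i|p_i.
\]
The Cauchy--Schwarz inequality gives $\Delta^2\leq P\sum_i\Delta_i^2/p_i$. Using $u_i(y)-u_i(c)=(y-c)p_i$, we obtain
\begin{equation}\label{eq:drift}
\frac1\eta\ln\E e^Z\leq(1-\pi)\sum_{i\text{ tested}}p_i\left(s_i(y-c)+\frac{|s_i|g}{12}\right)+\frac1{12K}\sum_i\frac{\E\Delta_i^2}{p_i}.
\end{equation}

We bound the contribution of each stage to \eqref{eq:drift}. If $i\notin S$ is tested and $s_i\neq0$, then $y-c\geq g/2-z\geq g/6$. Its contribution is at most
\[
(1-\pi)|s_i|p_i\left(-\frac g6+\frac g{12}+\frac1{12K}\right)\leq0.
\]
Thus stages outside $S$ contribute nothing, however many pass through the queue. If $i\in S$ is tested, then $0\leq s_i\leq h^\uparrow$ and $c-g/12\geq a+z$. By Lemma \ref{lem:h}, its contribution is at most
\[
p_i\,h^\uparrow\,(y-a-z)^++\frac{p_i}{12K}\leq\frac{33p_i}K.
\]
This occurs at most $D$ times per stage. Finally, an exposed but untested $i\in S$ contributes at most $\pi p_i/(12K)$. In one sweep, a stage is exposed only in rounds up to the index of its last width while exposed, and that index increases from one such sweep to the next. The sum of $\pi$ over all its exposures is therefore at most $\sum_k4\pi_k\leq16$.

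Let $\mathcal C$ be the running total of the right side of \eqref{eq:drift}. The initial accounts and $\mathcal C$ together never exceed
\[
\frac{32+33D+2}{K}\,p(S)\leq\frac\eps2\,p(S).
\]
Let $\mathcal D$ be the running total of $\Delta$, and let $\lambda^{(k)}$ be the distribution of machine $k$. By \eqref{eq:drift},
\[
e^{\eta(\mathcal D-\mathcal C)}\prod_{k=1}^m\frac{\bar\nu_H}{\lambda_H^{(k)}}
\]
is a nonnegative supermartingale starting at $1$. By the maximal inequality, it ever exceeds $1/(\delta\bar\nu_H)$ with probability at most $\delta\bar\nu_H$. Since $\lambda_H^{(k)}\leq1$, taking logarithms and a union bound over $H$ completes the proof.
\end{proof}

The next lemma is deterministic.

\begin{lemma}\label{lem:queue}
For every execution and time $t$, there is a staircase $\varphi$ with the following properties.
\begin{enumerate}
\item[(a)] For all but $m(2K+3)$ released jobs $j$, every stage of $j$ either has been completed in a run at a level above $\varphi_j$, or has not been run and has upper end at most $\varphi_j$.
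\item[(b)] For every comparison schedule,
\[
W(t)-W^*(t)\leq\sum_{i\in U}u_i(\varphi_{j(i)})-\sum_{i\in A}u_i(\varphi_{j(i)})+\frac{p(U)}K+2mP.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the execution up to time $t$. Call a selection at level $b$ an \emph{event} of level $b$. Add an event of level $0$ at time $0$ and at the end of every idle period of a machine, truncated at $t$ if necessary. These added events precede everything else at their instant, so no job is waiting when they occur.

For a released job $j$, let $\theta_j$ be the lowest level of an event after its release, or $1$ if there is none. Define
\[
\varphi_j=\min\Big(\{\theta_j\}\cup\{b-1/K:\text{ some job }j'\geq j\text{ was selected at level }b\}\Big).
\]
Both sequences are nondecreasing in $j$. A selection of $j'\geq j$ follows the release of $j$, so $\theta_j-1/K\leq\varphi_j\leq\theta_j$. Extend $\varphi$ to length $n$ by repeating its last value.

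(a) Every sweep of $j$ so far was at a level above $\varphi_j$. For each level, mark its last event, and also its selection with the largest job index. Exclude the jobs that are in service at a marked event or at time $t$. There are at most $m(2K+3)$ of them.

Let $j$ be an unfinished job that is not excluded. By Lemma \ref{lem:online}, it suffices to show that its level is at most $\varphi_j$, and we may assume $\varphi_j<1$. If $\varphi_j=\theta_j$, then $j$ was waiting at the last event of level $\theta_j$, so its level was at most $\theta_j$. Otherwise $\varphi_j=b-1/K$, and a marked selection at level $b$ chose some $j'\geq j$. By the tie-breaking rule, $j$ had level at most $b-1/K$ just after that selection.

(b) For $y\in\{0,1/K,\dots,1-1/K\}$, let $J_y$ be the set of stages of jobs with $\theta_j>y$. These are the jobs released after the last event of level at most $y$. Say this event occurs at time $t_0$. All machines are busy during $(t_0,t)$. They work only on $J_y$ and on the at most $m$ jobs in service just after the event, because all other unfinished jobs have level at most $y$. Allowing for stages in progress at $t$, our policy completes stages of $J_y$ of total length at least $m(t-t_0)-2mP$. No schedule completes more than $m(t-t_0)$. Hence $p(A\cap J_y)\leq p(U\cap J_y)+2mP$. Averaging over $y$,
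\[
\sum_{i\in A}\varphi_{j(i)}p_i\leq\sum_{i\in A}\theta_{j(i)}p_i\leq\sum_{i\in U}\theta_{j(i)}p_i+2mP\leq\sum_{i\in U}\varphi_{j(i)}p_i+\frac{p(U)}K+2mP.
\]
Substituting $\varphi_{j(i)}p_i=u_i(\varphi_{j(i)})+\bar w_i$ proves (b).
\end{proof}

\begin{proposition}\label{prop:master}
With probability at least $1-\delta$, the following holds at every time $t$. Let $\varphi$ be the staircase of Lemma \ref{lem:queue}, and for a set $I$ of stages put $v(I)=\sum_{i\in I}u_i(\varphi_{j(i)}-\eps/2)$. Then for every comparison schedule and every rule $\sigma$ with held set $S$,
\[
W(t)\leq W^*(t)+\eps V^*(t)+R(\kappa(\sigma))+v(U)-v(S).
\]
\end{proposition}
\begin{proof}
Lemma \ref{lem:learn} holds for all hypotheses at once, so we may apply it to $(\sigma,\varphi)$. Write $u_i=u_i(\varphi_{j(i)})$. Outside the excluded jobs, Lemma \ref{lem:queue}(a) gives $X_i=u_i(\one\{i\in S\}-\one\{i\in A\})$. For any stage, the two sides differ by at most $p_i$. Since $\ln(1/\bar\nu_H)\leq\kappa(\sigma)+K\ln(n+1)$,
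\[
\sum_{i\in A}u_i\geq v(S)-\tfrac{24}{25}R(\kappa(\sigma))-mP(2K+3).
\]
Insert this into Lemma \ref{lem:queue}(b). The result follows from $\sum_{i\in U}u_i=v(U)+\eps p(U)/2$, $1/K\leq\eps/2$ and $mP(2K+5)\leq R(0)/25$.
\end{proof}

Theorem \ref{thm:main} is the case $S=U$.

\subsection{Competitive Analysis}

We now apply the bound to a pool of predictors. A \emph{predictor} assigns one of $d$ labels to each stage, using the job index and the job's signals so far. Call a stage \emph{transparent} if its signal discloses that it is the last stage, together with its length and the weight of the job.

\begin{definition}
A schedule \emph{respects} a predictor if, for each label, the non-transparent stages with that label are completed in order of job index.
\end{definition}

In the model of \cite{cho}, the second stages are transparent. The only restriction is then that jobs with the same prediction reach their $\alpha$-points in order of arrival. The schedule may use all true weights and future arrivals to decide which class to serve and when to preempt.

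\begin{corollary}\label{cor:pool}
Given $N$ predictors with $d$ labels each, there is a choice of $\nu$ for which the following holds with probability at least $1-\delta$. For every offline schedule that respects one of the predictors, $W(t)\leq W^*(t)+\eps V^*(t)+R$ at all times, and
\[
\sum_jw_jF_j\leq\sum_j(w_j+\eps P_j)F_j^*+R\sum_jP_j,
\]
where $R=O\big(mPK\,[\ln(N/\delta)+(d+K)\ln(nP+1)]\big)$.
\end{corollary}
\begin{proof}
Order stages by job index and then by position within the job. Specify a rule by a predictor, one cutoff in this order for each label, and a staircase $\varphi'$. The rule holds each non-transparent stage at or beyond the cutoff of its label, together with all later stages of the same job. It holds any other transparent stage $i$ exactly when $u_i(\varphi'_{j(i)}-\eps/2)>0$. Let $\nu$ be uniform on these rules, of which there are at most $N(nP+1)^d(n+1)^K$.

At time $t$, choose the respected predictor. Put each cutoff at the first non-transparent stage of $U$ with that label, or at infinity if there is none, and take $\varphi'=\varphi$. Then $S$ agrees with $U$ on non-transparent stages and on the successors of those it holds. Among the remaining stages it contains exactly those with positive gain. Thus $v(S)\geq v(U)$, and Proposition \ref{prop:master} gives the first claim. For the second, integrate over the times at which $W(t)>0$. Some machine is busy at each such time, so their measure is at most $\sum_jP_j$.
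\end{proof}

If all weights are at least $\omega>0$, the multiplicative factor is at most $1+\eps P/\omega$. Consider the two-type jobs of \cite{cho} on one machine, and let the pool contain the given classifier and a constant predictor. The constant predictor gives \emph{robustness}: we compete with the best offline schedule that opens jobs in order of arrival, whatever the classifier does. A perfect classifier gives \emph{consistency}: we compete with the unrestricted offline optimum, since jobs of equal weight and length can be served in order of arrival at no loss.

The same conclusion holds for weighted completion time, the objective of \cite{cho}. With $n$ jobs, every schedule has $\sum_jw_jC_j^*\geq\omega n^2/(2m)$. For fixed $m,P,\omega,d$ and $N$, the choice $\eps=n^{-1/3}$ therefore gives ratio $1+\widetilde O(n^{-1/3})$ to the best respecting schedule, under arbitrary arrivals.

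We next show that the dependence on $\kappa$ in Theorem \ref{thm:main} is optimal. We measure time here so that jobs have length one.

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$ and integers $k,M\geq1$. Consider one machine and unit jobs with two labels, whose weights lie in $\{1-\alpha,1\}$ and are revealed at their $\alpha$-points. There is a family of $2^k$ stopping rules with the following property. For every online policy, there are an input distribution with independent weights and a fixed comparison schedule such that, at time $t=kM$, this schedule has $kM$ unfinished jobs, is described by a rule of the family, and satisfies
\[
\E W(t)-\E W^*(t)\geq\alpha k\sqrt M/16.
\]
\end{theorem}
\begin{proof}
At each of the times $0,M,\dots,(k-1)M$, release a batch with $M$ jobs of each label. A sign for each batch designates one label as heavy and the other as light. Put $\gamma=1/(8\sqrt M)$. A job has weight $1$ with probability $1/2+\gamma$ if its label is heavy, and $1/2-\gamma$ otherwise. The mean weights are $y\pm\alpha\gamma$, where $y=1-\alpha/2$. The comparison schedule completes the heavy-labeled jobs of each batch. Its unfinished set is determined by the $k$ signs, and $\E W^*(t)=(y-\alpha\gamma)kM$.

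Let $O$ be the set of jobs that the online policy has not brought to their $\alpha$-points by time $t$. At least $kM$ units of work remain, and every unfinished job outside $O$ has weight at least $y$ times its remaining work. Hence $W(t)\geq ykM+\sum_{j\in O}(w_j-y)$. Given the signs, the event $j\in O$ is independent of $w_j$. It follows that
\[
\E W(t)-\E W^*(t)\geq\alpha\gamma\,\E\big[\#\{\text{light-labeled }j\notin O\}+\#\{\text{heavy-labeled }j\in O\}\big].
\]
Fix all signs but one. If that batch contributes $Z\in[0,2M]$ to the count under one sign, the same set $O$ contributes $2M-Z$ under the other. The relative entropy between the two input distributions is
\[
4M\gamma\ln\frac{1+2\gamma}{1-2\gamma}\leq32M\gamma^2=\frac12.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. The expected contribution, averaged over the two signs, is thus at least $M/2$. Summing over batches, some choice of signs gives a difference of at least $\alpha\gamma kM/2$.
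\end{proof}

Suppose a guarantee allows $\eps$ for each unfinished job of the comparison schedule, where $\eps\leq\alpha/32$. Up to a constant factor in $\eps$, this is the allowance $\eps V^*(t)$. Taking $M=\lfloor(\alpha/(32\eps))^2\rfloor$ forces an additive term of at least
\begin{equation}\label{eq:lower}
\alpha k\sqrt M/32=\Omega(k/\eps).
\end{equation}
Under the uniform distribution on the family, $\kappa=k\ln2$. For fixed $m$ and $P$, Theorem \ref{thm:main} is therefore optimal up to logarithms whenever $\kappa\geq1/\eps$.

\section{Extensions}\label{sec:ext}

\subsection{Unknown and Drifting Models}

When a probabilistic model exists, we can remove the restriction on description length. Suppose there are $d$ possible signals, and fix the release dates and first signals arbitrarily. When job $j$ starts a stage with signal $x$, an outcome is drawn independently from a distribution $T_j(x)$. The outcome consists of the length of the stage and either the next signal or the job's completion and weight. We assume that under each kernel $T_j$, the remaining length from any signal is at most $P$. The \emph{drift} is
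\[
B=\sum_{j}\max_x\ \mathrm{TV}\big(T_j(x),T_{j+1}(x)\big),
\]
where $\mathrm{TV}$ denotes total variation distance. Signals can encode finite histories, so this covers several $\alpha$-points with inconclusive evidence.

An \emph{informed policy} knows all kernels, release dates and first signals in advance. It learns outcomes by processing and preempts only between stages. Gittins policies for the true model are examples, as is the optimal policy of this kind.

\begin{theorem}\label{thm:drift}
There is a choice of $\nu$, depending only on $n$ and $d$, such that for every such model, every informed policy and every time $t$,
\[
\E W(t)\leq\E W^*(t)+2\eps\,\E V^*(t)+\widetilde O\left(\frac d\eps+\frac{1+dB}{\eps^2}\right).
\]
\end{theorem}
\begin{proof}
A \emph{table} is a set of pairs $(j,x)$. It defines the rule that holds job $j$ from its first stage whose signal $x$ has $(j,x)$ in the table. To draw a table from $\nu$, start each signal outside the table and switch its membership independently with probability $1/(n+1)$ at each $j$. A table with $f$ switches has $\kappa\leq d+f\ln(n+1)$.

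Set $\zeta=\eps/8$, $\beta=\zeta/(4P)$ and $\gamma=\zeta/(4P^2)$. For a stopping time $\tau$ of a single job, let $L(\tau)$ be the total length of the stages it holds, and let $G_y(\tau)$ be the sum of $u_i(y)$ over those stages. For $|y|\leq1$ we have $|G_y|\leq2L\leq2P$. The inequality $e^x\leq1+x+x^2$ for $|x|\leq1$ then gives
\begin{equation}\label{eq:mgf}
\E e^{\pm\beta G_y(\tau)}\leq\exp\big(\pm\beta\,\E G_{y\pm\zeta}(\tau)\big).
\end{equation}

\emph{Choosing a table.} Greedily divide the jobs into consecutive blocks in which every kernel is within distance $\gamma$ of the block's first kernel, at every signal. There are at most $1+B/\gamma$ blocks. Fix a staircase $\varphi$ and put $y_j=\varphi_j-\eps/2$. Include $(j,x)$ in the table if holding at $x$ maximizes $\E G_{y_j-2\zeta}$ under the first kernel of the block of $j$. By backward induction, the resulting stopping time $\sigma_j$ is optimal from every signal under that kernel. The advantage of holding over any continuation increases with the price. Each signal is therefore held on a suffix of each block, and the table has at most $2d(1+B/\gamma)$ switches.

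Let $\tau$ be any stopping time of job $j$. Condition on the history up to the first stage that $\sigma_j$ or $\tau$ holds. The difference $G_{y_j-2\zeta}(\sigma_j)-G_{y_j-2\zeta}(\tau)$ lies in $[-2P,2P]$, and it has nonnegative mean under the block's first kernel. The laws of the remaining job under that kernel and under $T_j$ are within distance $P\gamma$. So its mean under $T_j$ is at least $-4P^2\gamma=-\zeta$. Here $L(\sigma_j)+L(\tau)\geq1$, and if neither ever holds, both gains are zero. Consequently,
\begin{equation}\label{eq:dominate}
\E G_{y_j-\zeta}(\sigma_j)\geq\E G_{y_j-3\zeta}(\tau).
\end{equation}

\emph{Comparing gains.} Let $\Phi=\sum_j\E G_{y_j-\zeta}(\sigma_j)$, summed over jobs released by $t$. Let $S$ be the held set of the table, and define $v$ from $\varphi$ as in Proposition \ref{prop:master}. By independence and \eqref{eq:mgf},
\begin{equation}\label{eq:S}
\E e^{-\beta v(S)}\leq e^{-\beta\Phi}.
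\end{equation}
Let $U'\subseteq U$ consist of the stages that the informed policy has not started by $t$. Regard each outcome as drawn when its stage starts. For each job, track the largest conditional expectation of $\exp(\beta G_{y_j-4\zeta}(\tau))$ over stopping times $\tau$ that hold no stage already started. Starting a stage cannot increase this value in expectation, and it leaves the values of the other jobs unchanged. Their product is thus a supermartingale. Given the outcomes drawn by time $t$, the remainders of the jobs are independent, and holding each remainder is an available choice of $\tau$. Optional stopping, \eqref{eq:mgf} and \eqref{eq:dominate} yield
\begin{equation}\label{eq:U}
\E e^{\beta(v(U')-4\zeta p(U'))}\leq\prod_j\max_\tau\E e^{\beta G_{y_j-4\zeta}(\tau)}\leq e^{\beta\Phi}.
\end{equation}
The sets $U$ and $U'$ differ in at most $m$ stages. Apply Markov's inequality to \eqref{eq:S} and \eqref{eq:U}, with a union bound over staircases. With probability at least $1-2/n$, every staircase and its table satisfy
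\[
v(U)-v(S)\leq\frac\eps2V^*(t)+2mP+\frac2\beta\ln\big(n(n+1)^K\big).
\]
Now use Proposition \ref{prop:master} with $\delta=1/n$ and $\kappa\leq d+2d(1+B/\gamma)\ln(n+1)$. Since $W(t)\leq n$, the failure events add at most $3$ to the expectation.
\end{proof}

The inputs of Theorem \ref{thm:lower} fit this model with four signals and drift at most $(k-1)/(4\sqrt M)$, and their comparison schedules are informed policies. Taking $k=\lceil B\sqrt M\rceil$ in \eqref{eq:lower} gives a lower bound of $\Omega(B/\eps^2)$. Theorem \ref{thm:drift} is thus optimal up to logarithms for fixed $d,m,P$ and $B\geq1$. For backlog at most $Q$, where $1\leq B\leq Q$, the choice $\eps=(B/Q)^{1/3}$ gives the optimal excess weight $\widetilde\Theta(B^{1/3}Q^{2/3})$.

\subsection{Simultaneous Arrivals}

The term $1/\eps^2$ in Theorem \ref{thm:main} comes only from counting staircases. If all jobs are released together, the $\theta_j$ in Lemma \ref{lem:queue} are equal, so $\varphi$ takes at most two adjacent values. There are $O(nK)$ such staircases. Restricting $\bar\nu$ to them reduces the additive term to $\widetilde O((1+\kappa)/\eps)$. The proof of Theorem \ref{thm:lower} is unchanged if all batches are released at time $0$. In this case the bound is therefore optimal up to logarithms for every $\kappa\geq1$.

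\subsection{Computation}

The hypotheses of Corollary \ref{cor:pool} need not be listed. Each $\lambda_H$ is a constant times a product of factors, one for each job. For a fixed predictor, the factor of job $j$ depends only on $\varphi_j$, $\varphi'_j$ and the position of each cutoff relative to that job's stages. These values follow a path in a layered graph with at most $(K+1)^2(P+2)^d$ nodes per job. The quantities $\Lambda_i^\pm$ are sums over such paths and can be computed by dynamic programming. For fixed $d$, the policy uses a number of arithmetic operations polynomial in $n,m,N,P$ and $1/\eps$.

\section{Discussion and Future Directions}\label{sec:disc}

A scheduler can recover nearly all of the value of predictions and partial evidence without knowing how they relate to urgency. The cost of learning is governed by the backlog of the comparison schedule, and it grows only logarithmically with the number of jobs that have passed through the system.

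The main gap concerns short descriptions with arrivals over time. For polylogarithmic $\kappa$, our upper bound is $\widetilde O(Q^{2/3})$ and our lower bound is $\Omega(\sqrt Q)$. An improvement would have to avoid the union bound over staircases, which is delicate because the staircase depends on the policy's own samples. It would also be useful to obtain the guarantee for all $\eps$ at once. At present $\eps$ must be chosen for the backlog of interest, and our constants make the bound informative only for very long queues.

Finally, we have assumed that preemption is free and that the stages of a job come in a fixed order. If the reader of a case could choose among several examinations, the possible stopping points would no longer be ordered, and the coupling in Lemma \ref{lem:online} would not apply. We do not know whether a model-free guarantee is possible in that setting.

\end{document}
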